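\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\suf}{\operatorname{suf}}
\allowdisplaybreaks

\begin{document}
\title{Class Imbalance as a Computational Barrier for Recommendation with Implicit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender with implicit feedback sees a random part of the positive entries of a user-item matrix and has to find the others. In a standard model the positives come from thresholding a low-rank matrix, and their rarity is handled by a cost-sensitive loss. With unlimited computation, $O(r\log N)$ observations per user or item suffice at rank $r$, however rare the positives are, where $N$ counts users and items. We show that class imbalance nevertheless creates a computational barrier, even with uniform sampling, no noise and no outliers. We construct a random thresholded matrix of rank $25$ whose entries, on a pattern with any prescribed number of entries per row, are exactly $N^{\Omega(1)}$-wise independent. Even when $99\%$ of its positives are observed, no polynomial estimator of degree $N^{\Omega(1)}$ does appreciably better than recommending nothing. For every choice of costs, the sum-of-squares relaxation of level $N^{\Omega(1)}$ does recommend nothing. Exact cost-sensitive learning finds almost all the hidden positives. At rank $r$ the barrier persists, at superpolylogarithmic degree and level, up to $(\log N)^{\Omega(\log r)}$ observations per user or item. These methods therefore have no sample bound polynomial in $r$ and $\log N$. Imbalance is necessary for the barrier: at bounded rank and bounded imbalance, a convex program needs only a bounded number of observations per user or item.
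\end{abstract}

\section{Introduction}

Most recommender systems learn from clicks and purchases. Such data show some of the items that a user likes and none that the user dislikes. Hsieh et al.~\cite{hsieh} and Yang et al.~\cite{yang} model them as follows. A hidden score matrix is thresholded to give a binary user-item (U-I) matrix $Y$, a random subset of the 1's of $Y$ is revealed, and the learner must recover $Y$. Each user likes few items, so the two classes are very unequal in size. The remedy in both papers is to charge more for a missed positive than for a false one, and to minimize this cost over a convex relaxation of low rank.

The theory of this approach has two gaps. First, the guarantees for efficient methods depend on a norm of the matrix, and after thresholding the rank does not control that norm. Second, the guarantees that depend on the rank alone~\cite{saj} concern an exhaustive search. This leaves open whether an efficient learner can exploit low rank regardless of the imbalance.

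In this work, we give a negative answer for two broad classes of methods, low-degree polynomials and the sum-of-squares hierarchy. Let $N$ be the total number of users and items. We construct a pattern $E$ of entries, with as many in every row and column as we wish, such that the following holds with $D=N^{\Omega(1)}$.
\begin{itemize}
\item There is a random thresholded matrix of rank $25$ that vanishes outside $E$ and whose entries in $E$ are exactly $D$-wise independent (Theorem~\ref{thm:indep}).
\item Level $D$ of the sum-of-squares hierarchy accepts \emph{every} binary matrix supported on $E$ as a thresholded matrix of rank $25$ (Theorem~\ref{thm:sos}).
\end{itemize}
The gap between the data needed by exhaustive search and by these methods is thus unbounded at a fixed rank. At rank $r$ it reaches $(\log N)^{\Omega(\log r)}$, with $D\ge e^{\sqrt{\log N}}$ (Theorem~\ref{thm:gap}). No unproved assumption is used.

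The idea is to name users and items by strings and to attach a random phase to every prefix and suffix. When two strings differ in one position, a matrix of rank four can read off the phases at that position. A user can therefore show different randomness to many items while holding a vector of constant dimension. The phases are heavily shared among users, as low rank requires. We prove that on a sparse random set of strings, no small group of entries reveals the sharing.

\section{Related Work}

Two lines of research are relevant: (i) recovery guarantees for binary feedback, and (ii) computational lower bounds for matrix problems.

\subsection{Recovery from Binary Feedback}

Weighted factorization for implicit feedback was popularized by Hu et al.~\cite{hu}. The rates in~\cite{hsieh,yang} treat the nuclear norm of the score matrix $M$ as a constant. For a threshold $q>0$ the number of positives is at most $\|M\|_*^2/q^2$, so those rates do not cover the case where every user likes something. Work on one-bit completion~\cite{davenport,caizhou} assumes bounded scores and random noise before the threshold. Srebro et al.~\cite{saj} bound the generalization error by the rank, and Srebro and Shraibman~\cite{ss} bound it by the trace norm and the max norm. Our Lemmas~\ref{lem:erm} and~\ref{lem:convex} adapt these two standard arguments and serve only as benchmarks.

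\subsection{Computational Lower Bounds}

Recognizing sign rank three is NP-hard~\cite{bk}, and finding a completion of nearly minimal rank is hard on worst-case sets of entries~\cite{hmrw,ch}. These results restrict the rank of the output, whereas a recommender may output any matrix. Hatami et al.~\cite{hhl} show that sign rank three is compatible with a very small margin, which limits margin-based methods. The low-degree framework for estimation is developed in~\cite{sw}. For block models it gives gaps that are polynomial in the number of blocks~\cite{lg}. Kunisky and Yu~\cite{ky} study sum-of-squares proofs of rank statements, including sign rank. We know of no published lower bound in either framework for uniformly sampled, noiseless thresholded matrices that is unbounded at a fixed rank.

Our proofs borrow several tools. Encoding a string by rapidly decreasing weights is the usual way to compute lexicographic order with a threshold. Graphs defined by a fixed Hamming distance are known to have constant sign rank~\cite{ghis}. We use the deletion method of Erd\H{o}s~\cite{erdos}, and we pass from expansion to a pseudo-distribution as Grigoriev~\cite{grigoriev} and Schoenebeck~\cite{schoenebeck} do. The new ingredients are the representation in Lemma~\ref{lem:rank} and the expansion property in Lemma~\ref{lem:expand}.

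\section{Problem Setting}

There are $n$ items and $m$ users, and $N=n+m$. Let $\F_r$ be the set of binary $n\times m$ matrices of the form
\[
Y_{ij}=I_{(\langle \uu_i,\vv_j\rangle>0)},\qquad \uu_i,\vv_j\in\R^r .
\]
We call these \emph{thresholded matrices of rank $r$}. A nonzero threshold adds at most one to $r$. Let $Y\in\F_r$ have $S$ positive entries. Each is revealed independently with probability $\rho\in(0,1)$, and $A$ is the indicator matrix of the revealed entries. The amount of data and the imbalance are
\[
d=\rho S/N,\qquad \alpha_0=(mn-S)/S .
\]
For random $Y$ we use $\E S$ in the definition of $d$. The relative error of an estimator $X=X(A)$ is
\[
\err(X)=\E\|X-Y\|_F^2\,\big/\,\E\|A-Y\|_F^2 .
\]
Recommending nothing new, that is $X=A$, has error $1$. Logarithms are natural, and $C$ denotes absolute constants.

An estimator has \emph{degree $D$} if each of its entries is a polynomial of degree at most $D$ in the entries of $A$. The coefficients are arbitrary and may depend on the law of $Y$.

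A \emph{pseudo-distribution of level $D$ and rank $r$} assigns to every set $U$ of at most $D$ rows and columns a probability law $\mu_U$ for their vectors in $\R^r$. These laws must agree on overlaps, and must satisfy
\begin{equation}\label{eq:psd}
\sum_{U,U'}\E_{\mu_{U\cup U'}}[f_Uf_{U'}]\ge0
\end{equation}
for all bounded measurable real functions $f_U$ of the vectors in $U$, where $|U|,|U'|\le D/2$. On a finite grid of vectors this is the sum-of-squares (Lasserre) relaxation~\cite{lasserre}. The \emph{prediction} of a pseudo-distribution is the matrix of probabilities $\Pr_{\mu_{\{i,j\}}}[\langle\uu_i,\vv_j\rangle>0]$.

\section{Algorithms and Their Limits}

We first record what cost-sensitive learning achieves. We then build the hard instances in two steps: 1) a low-rank representation, and 2) a sparse pattern on which it looks random.

\subsection{Cost-Sensitive Learning}

\subsubsection{Exact Learning}
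The objective of~\cite{yang}, with bias $\alpha>0$ and prediction $B\in[0,1]^{n\times m}$, is
\begin{equation}\label{eq:cost}
\mathcal L_\alpha(B)=\alpha\sum_{A_{ij}=1}(1-B_{ij})+\sum_{A_{ij}=0}B_{ij}.
\end{equation}

\begin{lemma}\label{lem:erm}
Let $Y\in\F_r$ and $\alpha>mn$. Any minimizer $\hat Y$ of \eqref{eq:cost} over $\F_r$ satisfies
\[
\E\|\hat Y-Y\|_F^2\le CrN\log(2+S/N)/\rho .
\]
\end{lemma}
\begin{proof}
Comparison with $Y$ shows that $\hat Y\ge A$ and that $\hat Y$ has at most $S$ ones. So it has no more false positives than false negatives. The scores are quadratic in $rN$ variables. By Warren's bound~\cite{warren,saj}, the number $\Pi$ of restrictions of $\F_r$ to $S$ given entries is at most $(16eS/rN)^{rN}$ if $S\ge rN$. It is always at most $2^S$. Hence
\begin{equation}\label{eq:warren}
\log\Pi\le CrN\log(2+S/N).
\end{equation}
A restriction that misses $z$ positives covers $A$ with probability at most $e^{-\rho z}$. By the union bound, the expected number of false negatives is at most $(1+\log\Pi)/\rho$.
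\end{proof}

For fixed $\rho$, a value of $d$ that depends only on $r$ therefore gives small error. The imbalance plays no role.

\subsubsection{Convex Learning}
Let $\|X\|_{\max}$ be the max norm, the least value of $\max_i\|\uu_i\|\max_j\|\vv_j\|$ over factorizations $X_{ij}=\langle\uu_i,\vv_j\rangle$ in any dimension. Consider the semidefinite program
\begin{equation}\label{eq:convex}
\hat X=\operatorname*{argmin}_{\|X\|_{\max}\le\Gamma}\|X-A/\rho\|_F^2 .
\end{equation}
Its objective is the second loss of~\cite{yang} with $\alpha=1/\rho$.

\begin{lemma}\label{lem:convex}
For every binary $Y$ and every $X^*$ with $\|X^*\|_{\max}\le\Gamma$,
\[
\E\|\hat X-Y\|_F^2\le\|X^*-Y\|_F^2+17\,\Gamma S/\sqrt d .
\]
\end{lemma}
\begin{proof}
Put $\Xi=A/\rho-Y$. By optimality, the excess error is at most $2\langle\Xi,\hat X-X^*\rangle$. By Grothendieck's inequality this is at most $4\cdot1.79\,\Gamma\max_{a,b}a^\top\Xi b$, where $a,b$ range over sign vectors. Symmetrization and the sub-Gaussian maximal inequality bound the expected maximum by $2\sqrt{2N\log2}\;\E\|\Xi\|_F$. Finally, $\E\|\Xi\|_F\le\sqrt{S/\rho}$.
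\end{proof}

\textbf{Remark:}
Lemma~\ref{lem:convex} gives two sufficient conditions. The first is $d\gg\|Y\|_{\max}^2$. For the second, the rows of $Y\in\F_r$ have VC dimension at most $r$. By Haussler's packing bound~\cite{haussler}, there are $J\le(C/\delta)^r$ rows such that every row is within Hamming distance $\delta m$ of one of them. Replacing each row by its representative gives a matrix $X^*$ with $\|X^*\|_{\max}\le\sqrt J$. With $\delta=\varepsilon/(1+\alpha_0)$, the expected error is at most $2\varepsilon S$ once
\begin{equation}\label{eq:balanced}
d\ge C\varepsilon^{-2}\big(C(1+\alpha_0)/\varepsilon\big)^r .
\end{equation}
An unbounded gap at fixed rank thus requires unbounded imbalance.

\subsection{Low-Rank Representation with Shared Phases}

From now on we fix integers $k\ge10^5$, $t\ge1$ and $L\ge k^{400kt^2}$, and put
\begin{equation}\label{eq:param}
\begin{aligned}
K&=k^t, & r&=(4^t+1)^2,\\
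D&=\lfloor L^{1/3}\rfloor, & d_0&=(\sqrt k/2)^t/40 .
\end{aligned}
\end{equation}
The case $t=1$, $r=25$ contains all the ideas.

A \emph{string} $x=(x^1,\dots,x^t)$ consists of $t$ blocks $x^b\in\{1,\dots,L\}^k$. The \emph{host graph} is bipartite, with one row vertex and one column vertex for each string. Row $x$ and column $y$ are adjacent if, in each block $b$, they differ at exactly one place $l_b$, and $x^b_{l_b}<y^b_{l_b}$. We call $(l_1,\dots,l_t)$ the \emph{direction} of the edge. There are $K$ directions.

We introduce a \emph{variable} for each vertex, for each prefix and for each suffix. The last two kinds are
\begin{align*}
\pre_{b,l}(x)&=(\mathrm{prefix},b,x^b_1,\dots,x^b_l),\\
\suf_{b,l}(x)&=(\mathrm{suffix},b,x^b_l,\dots,x^b_k),
\end{align*}
and they are shared by all rows and columns with that prefix or suffix. A vertex \emph{sees} $2kt+1$ variables: its own, its prefixes and its suffixes. Each variable $a$ carries a complex phase $\omega(a)$ of modulus one. For an edge $e=(x,y)$ with direction $(l_1,\dots,l_t)$, define
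\begin{align*}
V(e)&=\{x,y\}\cup\{\pre_{b,l_b}(x),\,\suf_{b,l_b}(y):b\le t\},\\
\chi_e&=\textstyle\prod_{a\in V(e)}\omega(a).
\end{align*}

\begin{lemma}\label{lem:rank}
Let $0<\tau<1$ and $\eta>0$. There are vectors $\uu_x,\vv_y\in\R^r$, each a continuous function of the phases seen by its vertex, such that for all values of the phases:
\begin{enumerate}
\item if $x$ and $y$ are not adjacent, then $\langle\uu_x,\vv_y\rangle<0$;
\item if $e=(x,y)$ is an edge, then $\langle\uu_x,\vv_y\rangle$ is within $\eta$ of $\tau^2-|\chi_e-1|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H=(k+1)L$, let $\epsilon>0$ be small, and write $|x^b|=\sum_lx^b_l$. Define
\begin{align*}
F_b(x)&=\textstyle\sum_{l=1}^k\epsilon^{Hl+x^b_l}\,\omega(\pre_{b,l}(x)),\\
G_b(x)&=\textstyle\sum_{l=1}^k\epsilon^{-Hl-x^b_l}\,\omega(\suf_{b,l}(x)),\\
z_b(x,y)&=\epsilon^{|y^b|-|x^b|}\big(F_b(x)-F_b(y)\big)\big(G_b(y)-G_b(x)\big).
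\end{align*}
If $x^b=y^b$, then $z_b=0$. Otherwise let $l$ be the first and $l'$ the last place where these blocks differ. In $F_b(x)-F_b(y)$ the terms before $l$ cancel, and exactly one remaining term has the least exponent $Hl+\min(x^b_l,y^b_l)$. In $G_b(y)-G_b(x)$ the terms after $l'$ cancel, and exactly one has the least exponent $-Hl'-\max(x^b_{l'},y^b_{l'})$. Thus $z_b=\epsilon^{\nu}(\zeta+O(\epsilon))$ uniformly in the phases, where $|\zeta|=1$ and
\begin{align*}
\nu={}&|y^b|-|x^b|-H(l'-l)\\
&+\min(x^b_l,y^b_l)-\max(x^b_{l'},y^b_{l'}).
\end{align*}
If $l<l'$, then $\nu\le(k+1)(L-1)-H<0$. If $l=l'$ and $x^b_l>y^b_l$, then $\nu=2(y^b_l-x^b_l)<0$. If $l=l'$ and $x^b_l<y^b_l$, then $\nu=0$ and $\zeta=\omega(\pre_{b,l}(x))\,\omega(\suf_{b,l}(y))$.

Put $Z_{xy}=\omega(x)\omega(y)\prod_bz_b(x,y)$. As $\epsilon\to0$, we have $Z_{xy}\to\chi_e$ on each edge. On every other pair, $Z_{xy}=0$ or $|Z_{xy}|\to\infty$. The limits are uniform in the phases. For small $\epsilon$, the matrix
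\[
M_{xy}=\tau^2-|Z_{xy}-1|^2
\]
therefore has both properties.

It remains to factor $M$. Expanding the product gives $Z_{xy}=\sum_{h=1}^{4^t}f_h(x)g_h(y)$, where each factor uses only the phases seen by its vertex. Append $f_0=1$ and $g_0=-1$, and let $E_{00}$ be the matrix unit for this coordinate. Then
\[
M_{xy}=\operatorname{tr}\big[f(x)f(x)^*\big(\tau^2E_{00}-\overline{g(y)}g(y)^\top\big)\big].
\]
This is an inner product of Hermitian matrices of order $4^t+1$. They form a real space of dimension $r$.
\end{proof}

Adding a constant to $M$ changes only the coefficient of $E_{00}$. So the scores can be rescaled into $[0,1]$, with any threshold $q\in(0,1)$, at no cost in rank.

\subsection{A Sparse Expanding Pattern}

In the full host graph, short cycles give relations among the $\chi_e$. We remove such relations by discarding vertices. We cannot simply discard edges, since that could increase the rank. For a set $Q$ of edges, call a variable \emph{private} if it belongs to $V(e)$ for exactly one $e\in Q$.

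\begin{lemma}\label{lem:expand}
The host graph has an induced subgraph, with $n$ rows, $m$ columns and edge set $E$, such that:
\begin{enumerate}
\item $\sqrt L<N\le2L^{kt}$;
\item every degree lies between $d_0$ and $2\sqrt K$;
\item every $Q\subseteq E$ with $|Q|\le\sqrt L/2$ has at least $|Q|/K^3$ private variables.
\end{enumerate}
\end{lemma}
\noindent
The proof is in the Appendix. We fix this pattern $E$ and regard it as a set of entries of an $n\times m$ matrix.

\subsection{Theoretical Analysis}

Our main theorem says that low rank can be invisible in every small set of entries.

\begin{thm}\label{thm:indep}
For every $\kappa\in(0,1/4]$ there is a random matrix $Y\in\F_r$ that vanishes outside $E$, and such that any $3D$ of its entries in $E$ are independent Bernoulli variables with mean $\kappa$.
\end{thm}
\begin{proof}
Choose all phases independently and uniformly on the unit circle. Put $\tau=2\sin(\pi\kappa/2)<1$. Let $Y_e=I_{(|\chi_e-1|<\tau)}$ for $e\in E$, and let $Y$ vanish elsewhere. Almost surely, no $|\chi_e-1|$ equals $\tau$. Apply Lemma~\ref{lem:rank} with $\eta<\min_e\big|\tau^2-|\chi_e-1|^2\big|$. Since $E$ is induced, we obtain $Y\in\F_r$.

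Let $Q\subseteq E$ be nonempty with $|Q|\le3D\le\sqrt L/2$. By Lemma~\ref{lem:expand}, some $e\in Q$ has a private variable. Conditional on all other phases, $\chi_e$ is uniform and the remaining $\chi_{e'}$, $e'\in Q$, are fixed. By induction on $|Q|$, the $\chi_e$ with $e\in Q$ are independent and uniform. The arc $|\chi-1|<\tau$ has probability $\kappa$.
\end{proof}

The same pattern defeats semidefinite relaxations of the rank constraint. The proof is in the Appendix.

\begin{thm}\label{thm:sos}
Every binary matrix $B$ that vanishes outside $E$ is the prediction of a pseudo-distribution of level $D$ and rank $r$.
\end{thm}

\textbf{Remark:}
There are $2^{|E|}\ge2^{d_0N/2}$ such matrices. By \eqref{eq:warren}, most of them need rank $\Omega(d_0/\log K)$. Taking $t=1$, we see that for every constant $r'$, a polynomial level of the hierarchy fails to distinguish rank $25$ from rank above $r'$.

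We now compare the learners on the random matrix of Theorem~\ref{thm:indep}.

\begin{thm}\label{thm:gap}
For every $\rho\in(0,1)$ there is $k_0$ such that the following holds for all $k\ge k_0$, all $t\ge1$ and all $L\ge k^{400kt^2}$. Let $Y$ be as in Theorem~\ref{thm:indep} with $\kappa=k^{-t/8}$. Then $d\ge k^{t/4}$, and:
\begin{enumerate}
\item the exact learner of Lemma~\ref{lem:erm} has $\err(\hat Y)\le\kappa$;
\item every estimator $X$ of degree $D$ has $\err(X)\ge1-\kappa$;
\item for every $\alpha>0$, every pseudo-distribution of level $D$ and rank $r$ that minimizes \eqref{eq:cost} has prediction $A$.
\end{enumerate}
\end{thm}
\begin{proof}
We have $\E S=\kappa|E|\ge\kappa d_0N/2$. Hence
\[
d\ge\frac{\rho}{80}\Big(\frac{k^{3/8}}2\Big)^t\ge k^{t/4}
\]
once $k^{1/8}\ge160/\rho$. Also $\E\|A-Y\|_F^2=(1-\rho)\E S$.

For 1), use $r\le25^t$ and $S/N\le\sqrt K$ in Lemma~\ref{lem:erm}:
\[
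\err(\hat Y)\le\frac{C\,25^t\,t\log k}{(1-\rho)k^{t/4}}\le k^{-t/8}.
\]
The last step holds for all $t$ when $k$ is large in terms of $\rho$.

For 2), fix $e\in E$. The quantity $(X_e(A)-Y_e)^2$ is a sum of terms, each involving at most $2D+1$ of the pairs $(Y_{e'},A_{e'})$, $e'\in E$. By Theorem~\ref{thm:indep}, its expectation is unchanged if all these pairs are made independent. In that model, $A_e=0$ has probability $1-\kappa\rho$. On this event, the conditional mean of $Y_e$ given $A$ is
\[
\kappa'=\kappa(1-\rho)/(1-\kappa\rho)\le\kappa .
\]
So the expectation is at least
\[
(1-\kappa\rho)\kappa'(1-\kappa')\ge(1-\kappa)\kappa(1-\rho).
\]
Summing over $E$ proves the claim.

For 3), $A$ vanishes outside $E$, so it is a feasible prediction by Theorem~\ref{thm:sos}. It has cost zero, and every other prediction has positive cost.
\end{proof}

\textbf{Remark (constant rank):}
Take $t=1$, fix a large $k$, and let $L\to\infty$. The rank is $25$, $d$ is as large as we wish, and $D\ge N^{1/(4k)}$. Any function of $D$ entries of $A$ has degree at most $D$. Part 2) therefore covers message passing on the observed graph for $\Omega_k(\log N)$ rounds, as well as polynomial spectral filters of degree $D$.

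\textbf{Remark (general rank):}
Take $t\le k$ and $L=k^{400kt^2}$. Then $\log N\le\log2+kt\log L\le k^6$ and $(\log D)^2\ge25kt\log L\ge\log N$. Since $r\le25^t$,
\[
d\ge(\log N)^{(\log r)/78},\qquad D\ge e^{\sqrt{\log N}} .
\]
Fixing $t$ and letting $k\to\infty$ shows that no bound of the form $d=(r\log N)^{O(1)}$ suffices at polylogarithmic degree or level.

\textbf{Remark (the convex rate):}
The proof of 2) works for any $\kappa\le1/4$. For $t=1$, the factorization $Y=YI$ gives $\|Y\|_{\max}^2\le\Gamma^2:=2\sqrt k$, while $d\ge\rho\kappa\Gamma^2/320$. For fixed $\rho$ and $\kappa$, low-degree estimators thus need $d=\Omega(\Gamma^2)$ even when the rank is known to be $25$. The convex program \eqref{eq:convex} attains this order without using the rank.

\section{Conclusion}

Class imbalance costs nothing statistically in the thresholded low-rank model, but it can make low rank unusable for low-degree estimators and for sum-of-squares relaxations. This happens at rank $25$, with uniform sampling and without noise or outliers. No choice of misclassification costs repairs the relaxations.

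Two questions remain. First, we have not proved hardness for all polynomial-time algorithms, and low-degree bounds do not imply it in general~\cite{mao}. We used phases on the circle because, with signs, each observation would be a linear equation modulo two. A reduction from a standard cryptographic assumption would be stronger evidence. Second, our lower bound is polylogarithmic at fixed rank, whereas the upper bound \eqref{eq:balanced} is polynomial in the imbalance. The true dependence is open.

\section{Appendix}

\textbf{Proof of Lemma~\ref{lem:expand}}

\begin{proof}
We use $K\ge10^5$, $kt\le K$ and $L\ge K^{400kt}$. Keep each host vertex independently with probability $p=\mu L^{-t}$, where $\mu=1/(10\sqrt K)$. The expected number of kept vertices is $N_0=2pL^{kt}$, and $K^3\le N_0\le L^{kt}$.

\emph{Step I: counting explorations.}
An \emph{exploration} is a rooted forest in the host graph, with its vertices listed in depth-first order. A \emph{position} is a pair $(b,l)$. A non-root vertex $w$ differs from its parent at $t$ positions, and we say that it \emph{writes} its symbols there. A \emph{repeat} is a pair $(w,\pi)$ such that $w$ writes at position $\pi$ a symbol that an earlier vertex has at $\pi$.

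Consider explorations with $s\le L$ vertices, $c$ roots and at least $R$ repeats. There are at most $4^s$ ordered forests, $K^s$ choices of directions, and $2^{ts}\le K^s$ ways to designate $R$ repeats. Each root has $2L^{kt}$ choices. Each written symbol has at most $L$ choices, and at most $s$ if it is a designated repeat. All $s$ vertices are kept with probability $p^s$, and $pL^t\le1$. So the expected number of kept explorations of this kind is at most
\begin{equation}\label{eq:count}
N_0^c\,K^{3s}\,(s/L)^R .
\end{equation}
Call an exploration with exactly $R$ repeats \emph{bad} if either
\begin{itemize}
\item[(a)] $c=1$, $s\le80kt$ and $R\ge1$; or
\item[(b)] $s\le\sqrt L$, $c\le s/(40kt)$ and $R\ge s/10$.
\end{itemize}
By \eqref{eq:count}, the expected number of type (a) is at most $N_0(80kt)^2K^{240kt}/L\le N_0K^{-3}$. The expected number of type (b) is at most
\[
\sum_{s\ge1}s\big(L^{1/40}K^3L^{-1/20}\big)^s\le1\le N_0K^{-3}.
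\]

\emph{Step II: deleting vertices.}
Put $\Delta=2^{-t}\sqrt K=40d_0$. The expected number of kept edges is
\[
p^2L^{kt}K\Big(\frac{L-1}2\Big)^t\ge0.045\,N_0\Delta .
\]
First delete every kept vertex that has two kept neighbors in the same direction, or more than $\sqrt K+1$ kept neighbors. A vertex has at most $L^t$ host neighbors in each direction. Given that an edge is kept, a specified endpoint is therefore deleted with probability at most
\[
\mu+K\mu^2/2+K\mu/\sqrt K\le0.11 .
\]
At least $0.035N_0\Delta$ edges remain in expectation.

Next delete one vertex from each remaining bad exploration. In expectation this removes at most $2N_0K^{-3}\cdot2\sqrt K\le0.005N_0\Delta$ edges. At least $0.03N_0\Delta>d_0N_0$ edges remain in expectation. So in some outcome, the number of remaining edges exceeds $d_0$ times the number of remaining vertices. Repeatedly deleting vertices of degree below $d_0$ preserves this inequality. The result is a nonempty induced subgraph that satisfies 2) and has no bad exploration. Let $E$ be its edge set.

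Two edges of $E$ at the same vertex have different directions. This gives the following fact.
\begin{itemize}
\item[$(*)$] If $w',w''$ are distinct neighbors of $w$, then at some position $w$ differs from $w'$ and agrees with $w''$.
\end{itemize}
If we explore a cycle as a path, then by $(*)$ its last vertex has a repeat. So $E$ has no cycle of length at most $80kt$.

\emph{Step III: finding private variables.}
Let $Q\subseteq E$ be nonempty, with $s\le\sqrt L$ endpoints in total. Let $\lambda$ be the number of vertices of degree one in $Q$. The own variable of each such vertex is private. Run a depth-first search of $Q$, and let the resulting exploration have $c$ roots and $R$ repeats. Every edge of $Q$ joins a vertex to one of its ancestors.

Suppose first that $c>s/(40kt)$. More than $c/2$ components then have at most $80kt$ vertices. These components are trees, so $\lambda>c>s/(40kt)$.

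Suppose now that $c\le s/(40kt)$. The exploration is not bad, so $R<s/10$. Call a vertex $w$ \emph{good} if it is not a root, has exactly one child $w^+$, and satisfies:
\begin{itemize}
\item[(G1)] $w$ has no repeat;
\item[(G2)] no symbol written by $w$ is, at the same position, written by a later vertex or held by a later root;
\item[(G3)] no proper descendant of $w$ agrees with $w$ at a position where $w^+$ writes.
\end{itemize}

We count the other vertices. By $(*)$, a leaf of the forest either has degree one in $Q$ or has a repeat. So there are at most $\lambda+R$ leaves, and at most $\lambda+R$ vertices with several children. At most $R$ vertices fail (G1).

Suppose that $w$ satisfies (G1) and fails (G2). The failure is witnessed by a repeat or by a position of a root. The witness determines $w$, as the first vertex with that symbol at that position. There are at most $R+ktc$ such vertices.

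Suppose that $w$ fails (G3) at position $\pi$. Follow the tree path from $w^+$ to the offending descendant, and let $w'$ be the first vertex on it that agrees with $w$ at $\pi$. Then $(w',\pi)$ is a repeat. It determines $w$, as the nearest proper ancestor of $w'$ with the same symbol at $\pi$. There are at most $R$ such vertices.

The number $g$ of good vertices thus satisfies
\[
g\ge s-c-ktc-2\lambda-5R\ge0.45s-2\lambda ,
\]
so $g+\lambda\ge s/5$.

A good vertex $w$ has degree two in $Q$. Indeed, by $(*)$, a further edge to an ancestor would violate (G1), and a further edge to a descendant would violate (G3). Choose a block $b$ in which $w$ writes at place $l$ and $w^+$ writes at a place $l'\ne l$. We claim that no other endpoint of $Q$ agrees with $w$ at both $(b,l)$ and $(b,l')$.

Let $w'$ agree with $w$ at $(b,l)$. Move up from $w'$ for as long as this symbol stays the same. We stop at a root or at a vertex that writes the symbol. By (G1) and (G2), that vertex is $w$. So $w'$ is $w$ or a proper descendant of $w$. In the second case it differs from $w$ at $(b,l')$, by (G3). This proves the claim.

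If $w$ is a row, consider $\pre_{b,\max(l,l')}(w)$. If $w$ is a column, consider $\suf_{b,\min(l,l')}(w)$. This variable records both symbols, so by the claim it can belong to $V(e)$, $e\in Q$, only when $w$ is an endpoint of $e$. It belongs to exactly one of the two edges at $w$, because $l\ne l'$. It is therefore private, and different good vertices give different variables.

In both cases, $Q$ has at least $s/(40kt)$ private variables. Since $|Q|\le s\sqrt K$ and $40kt\sqrt K\le K^3$, this proves 3). In both cases we also found a vertex of degree at most two in $Q$. As $d_0>2$, the set $E$ itself must have more than $\sqrt L$ endpoints. This proves 1), whose upper bound is the size of the host graph.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:sos}}

\begin{proof}
Put $\beta_e=2B_e-1$ for $e\in E$. We construct local laws for the phases under which $\chi_e=\beta_e$.

For $a\in\Z^E$, let $\partial a=\sum_ea_e\mathbf 1_{V(e)}$, an integer vector indexed by the variables. Every private variable of $\supp a$ lies in $\supp\partial a$. By Lemma~\ref{lem:expand},
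\begin{equation}\label{eq:boundary}
|\supp a|\le K^3|\supp\partial a|\quad\text{if }|\supp a|\le\sqrt L/2 .
\end{equation}
Let $W=(2kt+1)D$, so that $K^3W\le\sqrt L/8$. Call an integer vector $\gamma$ \emph{derivable} if $|\supp\gamma|\le W$ and $\gamma=\partial a$ for some $a$ with $|\supp a|\le\sqrt L/4$. By \eqref{eq:boundary}, this $a$ is unique and has at most $\sqrt L/8$ nonzero entries. Define $\phi(\gamma)=\prod_e\beta_e^{a_e}$ for derivable $\gamma$, and $\phi(\gamma)=0$ otherwise. The bound $\sqrt L/8$ gives the following closure property.
\begin{itemize}
\item[$(\dagger)$] If $\gamma,\gamma'$ are derivable and $|\supp(\gamma\pm\gamma')|\le W$, then $\gamma\pm\gamma'$ is derivable and $\phi(\gamma\pm\gamma')=\phi(\gamma)\phi(\gamma')$.
\end{itemize}

\emph{Local laws.}
Let $T$ be a set of at most $W$ variables, and write $\omega^\gamma$ for the monomial in the phases with exponent $\gamma$. By $(\dagger)$, the derivable vectors supported in $T$ form a subgroup $\Lambda_T$ of $\Z^T$, and $\phi$ is a character of it. Every character of a subgroup extends to $\Z^T$. So the solutions of
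\[
\omega^\gamma=\phi(\gamma)\quad\text{for all }\gamma\in\Lambda_T
\]
form a nonempty coset of the annihilator of $\Lambda_T$. Let $\nu_T$ be the uniform law on this coset. By duality, $\E_{\nu_T}\omega^\gamma=\phi(\gamma)$ for every $\gamma\in\Z^T$. These Fourier coefficients do not depend on $T$, so the laws agree on overlaps.

\emph{Positivity.}
Among integer vectors with at most $W/2$ nonzero entries, write $\gamma\sim\gamma'$ if $\gamma-\gamma'$ is derivable. By $(\dagger)$ this is an equivalence relation. On the class of $\gamma_0$,
\[
\phi(\gamma-\gamma')=\phi(\gamma-\gamma_0)\,\phi(\gamma'-\gamma_0),
\]
and $\phi(\gamma-\gamma')=0$ between different classes. So the kernel $\phi(\gamma-\gamma')$ is positive semidefinite. It follows that
\[
\sum_{T,T'}\E_{\nu_{T\cup T'}}\big[f_T\overline{f_{T'}}\big]\ge0
\]
for trigonometric polynomials $f_T$ in the phases of $T$, with $|T|\le W/2$. These polynomials are dense in $L^2(\nu_T)$. By the Cauchy--Schwarz inequality, the inequality extends to bounded measurable $f_T$.

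\emph{Vectors.}
Apply Lemma~\ref{lem:rank} with $\tau=1/2$ and $\eta=1/8$. A set $U$ of at most $D$ vertices sees a set $T$ of at most $W$ variables. Let $\mu_U$ be the law of their vectors under $\nu_T$. These laws agree on overlaps and satisfy \eqref{eq:psd}.

Outside $E$, every inner product is negative. For $e=(x,y)\in E$, the vector $\mathbf 1_{V(e)}$ is derivable with value $\beta_e$, and each of its variables is seen by $x$ or $y$. Hence $\chi_e=\beta_e$ almost surely. The inner product is then at least $1/8$ if $B_e=1$, and negative if $B_e=0$. The prediction is $B$.
\end{proof}

\end{document}
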